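\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
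\DeclareMathOperator{\poly}{poly}

\title{\huge Learning Smoothed Neural Networks of Any Depth in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-free learning of a ReLU or leaky ReLU teacher network of arbitrary depth and width. The teacher has worst-case finite-precision parameters, to which an exponentially small Gaussian perturbation is added. We show that it can be learned from random examples with runtime and sample complexity polynomial in the depth, the width and the bit precision. The only structural assumption is that backpropagation delivers a nonzero vector to the first layer. Networks with this property compute every Boolean circuit, so without the perturbation the problem is cryptographically hard. The guarantee holds for every distribution over finite-precision inputs and, if the perturbed parameters are rounded, for continuous distributions such as the Gaussian. The algorithm reads polynomially many bits of each label. Lattice reduction turns these bits into the gradient of the teacher with respect to its parameters, up to an unknown linear map. A sequence of convex programs then turns the gradients into a predictor, one layer at a time, without recovering that map. If one-way functions exist, neither the accuracy of the labels nor the assumption on backpropagation can be dispensed with.
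\end{abstract}

\section{Introduction}
We consider learning a teacher network from labeled examples when nothing is known about the input distribution $\calD$. A network with $L$ hidden layers and parameters $v=(W^j,b^j)_{j=1}^{L+1}\in\R^p$ maps $x\in\R^d$ to a real number $f_v(x)$ by
\begin{equation}\label{eq:net}
h^0=x,\qquad z^j=W^jh^{j-1}+b^j,\qquad h^j=\sigma(z^j),\qquad f_v(x)=z^{L+1}.
\end{equation}
Here $\sigma(z)=\max(z,\alpha z)$ acts entrywise and $0\le\alpha<1$, so $\alpha=0$ is the ReLU. We write $k$ for an upper bound on $d$ and on the widths. The learner may return any predictor that can be evaluated efficiently.

\citet{frei} analyzed a single neuron under weak distributional assumptions, with the aim of finding out what can be guaranteed for deep networks. The single neuron is by now well understood, but deep networks face a basic obstacle. They simulate circuits, hence pseudorandom functions, and so no efficient algorithm learns all of them \citep{valiant,ggm}. Smoothed analysis asks whether such hard teachers survive a small random perturbation of their parameters. For one hidden layer and Gaussian inputs they do not \citep{atv}. For deeper networks, \citet{dsv-hard} showed that some of them do, even with Gaussian inputs.

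In that construction, on most inputs either a whole layer or the output unit is switched off, so no gradient reaches the first layer. We prove that, for small perturbations of a finite-precision teacher, this is the only way in which hardness can survive. We obtain the following results.

\begin{enumerate}[1)]
\item \textbf{Smoothed teacher network setting} (Theorem~\ref{thm:main}). Take any network with $\ell$-bit parameters, and add Gaussian noise of standard deviation $\tau\le 2^{-\poly(k,L,\ell)}$ to each parameter. Take any distribution over $\ell$-bit inputs at which the gradient reaches the first layer. From $\poly(k,L,\ell)/\eps$ examples labeled by the perturbed network, we find in polynomial time a predictor that equals the \emph{original} network on all but an $\eps$ fraction of inputs. The degree of the polynomial does not depend on the depth.
\item \textbf{Continuous input setting} (Theorem~\ref{thm:cont}). The same holds, up to an additive error $\eps$, for real inputs whose one-dimensional marginals have bounded density, provided the perturbed parameters are rounded to a fine grid.
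\end{enumerate}

To our knowledge, these are the first polynomial-time guarantees for learning smoothed networks of unbounded depth from random examples with scalar labels. They have clear limits. They concern the realizable problem with very accurate labels, which is unavoidable in this generality (Proposition~\ref{prop:hard}). They need $\tau$ to be \emph{small}, and do not cover $\tau=1/\poly$. The algorithm is not gradient descent, and we do not improve the agnostic guarantees of \citet{frei}.

\section{Related work}
We review what is known about learning networks and then the sources of our techniques. Appendix~\ref{app:compare} lists the assumptions of the closest algorithms side by side.

\medskip\noindent\textbf{Algorithms:} A single monotone Lipschitz neuron can be learned under any bounded distribution, even with zero-mean noise \citep{kakade}. \citet{frei} gave such guarantees for gradient descent, with a nondegeneracy condition in the case of ReLU, together with agnostic ones. Constant-factor agnostic learning is now known for monotone activations under Gaussian inputs \citep{wang}. For one hidden layer and Gaussian inputs, there are polynomial-time algorithms for smoothed weights \citep{atv} and for positive output weights \citep{ddwz,zheng}. For deeper networks, \citet{ckm} need Gaussian inputs and time exponential in the size of the network. \citet{dsv-most} learn random networks of constant depth under any distribution on the sphere, in time $k^{\poly(1/\eps)}$.

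\medskip\noindent\textbf{Hardness:} Under cryptographic assumptions, one hidden layer is hard for arbitrary distributions \citep{ks}, and two are hard for Gaussian inputs with noiseless labels \citep{cgkm}. The work closest to ours is that of \citet{dsv-hard}, whose model of Gaussian parameter perturbations we adopt.

\medskip\noindent\textbf{Techniques:} Lattice reduction \citep{lll} was used to learn from accurate labels by \citet{andoni} and, for a single periodic neuron, by \citet{szb}. Recovering the linear relations among hidden integer vectors from generic linear measurements is the first step of the attack of \citet{ns} on hidden subset sums. The gradient of a dense layer reveals the input of that layer as a ratio of two entries, an observation made in work on privacy \citep{phong}. Access to intermediate values is known to make circuits easy to learn \citep{wies}. Our difficulty is that the gradient is visible only through an unknown linear map, so neither the numerators nor the denominators are available. We use the quadratic identity satisfied by a ReLU inside a semidefinite relaxation, as \citet{rsl} did for verification. We compare ratios through antisymmetric bilinear forms, a device from utility theory \citep{fishburn}.

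\section{Smoothed teacher network setting}\label{sec:main}
Let $\F_\ell=2^{-\ell}\Z\cap[-2^\ell,2^\ell]$. In this section $\alpha$, the entries of $v$ and the entries of the inputs lie in $\F_\ell$. The labels come from the \emph{smoothed teacher}
\begin{equation}\label{eq:smooth}
\tilde v=v+\tau\xi+e,\qquad \xi\sim N(0,I_p),\qquad \|e\|_\infty\le\tau^2 .
\end{equation}
The vector $e$ is arbitrary and allows for rounding; the usual model has $e=0$. We take $\tau$ and the confidence parameter $\delta$ to be powers of two. The learner knows the architecture, $\ell$ and $\tau$.

A \emph{choice of slopes} at $x$ is a sequence of diagonal matrices $D^1,\dots,D^L$, where $D^j_{tt}=1$ if $z^j_t>0$, $D^j_{tt}=\alpha$ if $z^j_t<0$, and either value is allowed if $z^j_t=0$. Unless stated otherwise, all such quantities refer to the unperturbed network $v$. Backpropagation computes
\begin{equation}\label{eq:backprop}
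g^{L+1}=1,\qquad g^j=D^j(W^{j+1})^\top g^{j+1},\qquad
\nabla=\big(g^j,\ g^j(h^{j-1})^\top\big)_{j=1}^{L+1}\in\R^p .
\end{equation}
The vector $\nabla$ is the gradient of the output with respect to the parameters, with the slopes held fixed.

\begin{assumption}\label{ass:live}
Call $x$ \emph{live} if $g^1\ne0$ for every choice of slopes at $x$. We assume that $x\sim\calD$ is live almost surely.
\end{assumption}

No lower bound on $\|g^1\|$ is assumed, and most of its entries may vanish. An input with no zero pre-activation is live whenever $f_v$ is not locally constant there. Every input is live if $\alpha>0$ and $W^2,\dots,W^{L+1}$ have full row rank. The assumption also costs no expressive power. To any network we can add a separate chain of one unit per layer that carries the constant $1$ to the output, where the bias cancels it. The new network computes the same function, and every input is live for it.

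\begin{theorem}\label{thm:main}
There are a threshold $\tau_0$ with $\log(1/\tau_0)\le\poly(k,L,\ell)+3\log(1/\delta)$ and a deterministic algorithm with the following property. Fix any $v\in\F_\ell^p$ and $\tau\le\tau_0$. With probability at least $1-\delta$ over $\xi$, the following holds for every $\eps>0$ and every distribution $\calD$ on $\F_\ell^d$ that satisfies Assumption~\ref{ass:live}. Given
\[
n=\big(\poly(k,L,\ell)+\log(1/\delta)\big)/\eps
\]
i.i.d.\ inputs $x_i\sim\calD$ and labels with $|y_i-f_{\tilde v}(x_i)|\le\tau^2$, the algorithm runs in time $\poly(n,k,L,\ell,\log(1/\tau))$. It returns a predictor $\hat f$, computable in time $\poly(k,L,\ell)$, which with probability at least $1-\delta$ over the sample satisfies
\[
\PP_{x\sim\calD}\big(\hat f(x)\ne f_v(x)\big)\le\eps .
\]
\end{theorem}

The proof also gives $|f_{\tilde v}-f_v|\le\sqrt\tau$ on $\F_\ell^d$. So if $|f_v|\le B_Y$ on the support of $\calD$, then $\hat f$ clipped to $[-B_Y,B_Y]$ has square loss $O(B_Y^2\eps+\tau)$ against the smoothed teacher.

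Compared with \citet{atv}, we allow any depth and any distribution over $\F_\ell^d$, even one chosen after the perturbation. Compared with \citet{dsv-most}, the weights are worst-case rather than random, and the runtime is polynomial in both $L$ and $1/\eps$. On the other hand, those works handle random parameters of much larger variance, and their algorithms do not rely on the low-order bits of the labels.

The rest of this section proves Theorem~\ref{thm:main}. Section~\ref{sec:lattice} extracts from the labels the gradients $\nabla_i$ at the sample points, in an unknown basis. Section~\ref{sec:convex} uses them to build a short program that fits the sample, and short programs generalize. Throughout we set
\[
B=2^{(2\ell+2+\lceil\log_2(k+1)\rceil)(L+2)} .
\]

\subsection{From labels to gradients}\label{sec:lattice}
We need two lemmas. The first is a Taylor expansion with bookkeeping of denominators, and is proved in Appendix~\ref{app:remaining}.

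\begin{lemma}\label{lem:taylor}
For $x\in\F_\ell^d$, all pre-activations, the output $f_v(x)$ and all entries of $\nabla$ lie in $B^{-1}\Z\cap[-B,B]$. If $\|\tilde v-v\|_\infty\le\rho<B^{-2}$, then any slopes of the network $\tilde v$ at $x$ are also a choice of slopes for $v$. For the corresponding gradient $\nabla$,
\[
|f_{\tilde v}(x)-f_v(x)|\le B\rho,\qquad |f_{\tilde v}(x)-f_v(x)-\ip{\nabla}{\tilde v-v}|\le B\rho^2 .
\]
\end{lemma}

The second is a standard use of lattice reduction, and is proved in Appendix~\ref{app:lattice}. Call $\xi\in\R^p$ \emph{$(Q,\gamma)$-generic} if $|\ip q\xi|\ge\gamma$ for all nonzero $q\in\Z^p$ with $\|q\|_\infty\le Q$.

\begin{lemma}\label{lem:relation}
For integers $p,G\ge1$ there is an explicit $Q=Q(p,G)\le2^{\poly(p,\log G)}$ with the following property. Let $\xi$ be $(Q,\gamma)$-generic. Let $Z_1,\dots,Z_{r+1}\in\Z^p$ have entries of magnitude at most $G$, with $Z_1,\dots,Z_r$ linearly independent. Suppose we are given only $p,G,\gamma$ and rationals $t_i$ with $|t_i-\ip{Z_i}{\xi}|\le\gamma/(2Q)$. Then in polynomial time we can decide whether $Z_{r+1}$ is a linear combination of $Z_1,\dots,Z_r$, and if so compute the coefficients.
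\end{lemma}

Together they give the first half of the algorithm.

\begin{lemma}\label{lem:extract}
There is $\tau_0$ as in Theorem~\ref{thm:main} such that for $\tau\le\tau_0$, with probability at least $1-\delta$ over $\xi$, the following holds. We have $|f_{\tilde v}-f_v|\le\sqrt\tau$ on $\F_\ell^d$. For any $x_1,\dots,x_n\in\F_\ell^d$ and any labels with $|y_i-f_{\tilde v}(x_i)|\le\tau^2$, we can compute in polynomial time the values $f_v(x_i)$ and rational vectors $\zeta_i$, of $\poly(k,L,\ell)$ bits each, such that
\begin{equation}\label{eq:mixed}
\nabla_i=U\zeta_i\qquad(i=1,\dots,n)
\end{equation}
for a single unknown matrix $U$. Here $\nabla_i$ is the gradient \eqref{eq:backprop} at $x_i$ for some choice of slopes.
\end{lemma}

\begin{proof}
Set
\[
Q=Q(p,B^2),\qquad \gamma=\frac{\delta}{2(2Q+1)^p},\qquad R=\frac{2p}{\delta}+1,\qquad \tau_0=\frac{\gamma}{6QB^2R^2}.
\]
By Markov's inequality and a union bound, $\|\xi\|_\infty\le R-1$ with probability at least $1-\delta/2$. For nonzero $q\in\Z^p$, the Gaussian variable $\ip q\xi$ has variance at least one, so $\PP(|\ip q\xi|<\gamma)\le\gamma$. Hence $\xi$ is $(Q,\gamma)$-generic with probability at least $1-\delta/2$. Assume both events.

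Apply Lemma~\ref{lem:taylor} with $\rho=\tau R$. It gives $|f_{\tilde v}-f_v|\le BR\tau\le\sqrt\tau$ and $|y_i-f_v(x_i)|\le BR\tau+\tau^2<1/(2B)$. Rounding $y_i$ to the nearest multiple of $1/B$ therefore yields $f_v(x_i)$. Put $Z_i=B\nabla_i\in\Z^p$ and $t_i=B(y_i-f_v(x_i))/\tau$. The term $e$, the Taylor remainder and the label error contribute
\[
|t_i-\ip{Z_i}\xi|\le\frac B\tau\big(pB\tau^2+BR^2\tau^2+\tau^2\big)\le3B^2R^2\tau\le\frac{\gamma}{2Q}.
\]
Now scan the sample. Using Lemma~\ref{lem:relation}, keep an example if its vector $Z_i$ is independent of those kept so far, and otherwise record its coefficients. Let $\zeta_i$ be the coordinate vector of $Z_i$ in the final basis, and let the columns of $U$ be the gradients at the kept examples. By Cramer's rule, the entries of $\zeta_i$ are ratios of integers of magnitude at most $(pB^2)^p$.
\end{proof}

\subsection{From gradients to a predictor}\label{sec:convex}
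The next theorem is the core of the argument. It involves no randomness and no assumption on $U$.

\begin{theorem}\label{thm:fit}
Let $x_1,\dots,x_n\in\F_\ell^d$ be live. Suppose we are given $x_i$, $f_v(x_i)$ and rational vectors $\zeta_i$ of at most $\kappa$ bits each that satisfy \eqref{eq:mixed}. Then in deterministic time $\poly(n,k,L,\ell,\kappa)$ we can construct a predictor $\hat f$ with $\hat f(x_i)=f_v(x_i)$ for all $i$. Its description length and evaluation time are $\poly(k,L,\ell,\kappa)$, independently of $n$.
\end{theorem}

The predictor will compute a sequence of vectors $u^0,\dots,u^L$. The activations $h^j$ will be ratios of linear functions of $u^j$. These linear functions depend on the teacher and appear only in the analysis, so the algorithm cannot check that an intermediate step has succeeded. We get around this by always choosing points deep inside convex sets.

\begin{definition}
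A point $\hat y$ of a convex body $K\subset\R^m$ is \emph{central} if $F(y)\le5m^2F(\hat y)$ for all $y\in K$ and all affine functions $F$ that are nonnegative on $K$.
\end{definition}

\begin{fact}[{\citealp[Sections 4.3, 4.4 and Theorem 4.6.1]{gls}}]\label{fact:gls}
Let a convex body $K\subset\R^m$ be given by a ball inside it, a ball containing it, and a weak membership oracle. Then one can maximize linear functions over $K$ to any given accuracy. One can also compute an ellipsoid that contains $K$ and lies inside $K$ after being shrunk about its center by a factor $4m^2$. Both algorithms are deterministic. Their number of steps and oracle calls, and hence their output length, is polynomial in $m$ and in the bit length of the given data, which includes the accuracy but not the internal description of the oracle.
\end{fact}

The center $\hat y$ of this ellipsoid is central. Indeed, for $y\in K$ the point $\hat y-(y-\hat y)/(4m^2)$ lies in $K$, and nonnegativity of $F$ there gives $F(y)\le(4m^2+1)F(\hat y)$.

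\medskip\noindent\textbf{Signed combinations of examples.}
Let $X_i=(\zeta_i\otimes\zeta_i)(\zeta_i\otimes\zeta_i)^\top$. Reorder the sample so that $X_1,\dots,X_N$ is a basis for the span of all the $X_i$. Then $1\le N\le\kappa^4$. For $c\in\R^N$ write $X(c)=\sum_{i\le N}c(i)X_i$, and let $c_i$ be the vector with $X(c_i)=X_i$. Put $C=\lceil\max_i\|c_i\|_\infty\rceil$, which is at most $2^{\poly(\kappa)}$ by Cramer's rule, and define
\[
\calS=\{c\in\R^N:\ \|c\|_\infty\le C,\ X(c)\succeq0\}.
\]
The algorithm knows this convex set. It contains $[0,1]^N$ and $c_1,\dots,c_n$. We also fix
\[
M=10\,(N+k+1)^6\,C\,B^6 .
\]

Fix a layer $j\in\{1,\dots,L\}$. Let $a_i$ and $a_i'$ be the values of $h^{j-1}$ and $h^j$ at $x_i$, and let $\omega_i$ be the value of $\|g^j\|_2^2\,\|g^{j+1}\|_2^2$ there. Since $g^1\neq0$, \eqref{eq:backprop} shows that $g^j$ and $g^{j+1}$ are nonzero. Lemma~\ref{lem:taylor} then gives
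\begin{equation}\label{eq:omega}
M^{-1}\le B^{-4}\le\omega_i\le k^2B^4\le M .
\end{equation}
This is the only use of liveness. For a polynomial $P(h,h')$ of degree at most two, define
\[
\calL_c[P]=\sum_{i\le N}c(i)\,\omega_i\,P(a_i,a_i').
\]
If $P$ is a monomial, then the coefficients of the linear map $c\mapsto\calL_c[P]$ have magnitude at most $M$. Also $\calL_c[1]\le M$ on $\calS$. Although $c$ may have negative entries, $\calL_c$ behaves like an integral.

\begin{lemma}\label{lem:positive}
For $c\in\calS$ and affine $A(h,h')$ we have $\calL_c[A^2]\ge0$. For every $i\le n$ and every $P$ of degree at most two, $\calL_{c_i}[P]=\omega_iP(a_i,a_i')$.
\end{lemma}

\begin{proof}
Fix coordinates $s,t$. The expression $g^j_s\,g^{j+1}_t\,A(h^{j-1},h^j)$ is a linear combination of the products
\[
g^j_s\cdot g^{j+1}_t,\qquad (g^j_sh^{j-1}_r)\cdot g^{j+1}_t,\qquad g^j_s\cdot(g^{j+1}_th^j_r).
\]
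Each of them is a product of two entries of $\nabla$. By \eqref{eq:mixed}, the value of the expression at $x_i$ is therefore $\ip{q_{st}^A}{\zeta_i\otimes\zeta_i}$, for a vector $q_{st}^A$ that does not depend on $i$. For affine $A,A'$ it follows that $\omega_i\,(AA')(a_i,a_i')=\sum_{s,t}(q^A_{st})^\top X_i\,q^{A'}_{st}$ for all $i\le n$, and so
\[
\calL_c[AA']=\sum_{s,t}(q^A_{st})^\top X(c)\,q^{A'}_{st}.
\]
Taking $A'=A$ proves the first claim. Taking $c=c_i$ proves the second, since the products $AA'$ span the polynomials of degree at most two.
\end{proof}

The next lemma gives a quadratic energy that singles out the correct output of the layer. Its first term fixes the input. Its second term selects the larger of the two branches $z$ and $\alpha z$.

\begin{lemma}\label{lem:energy}
Let $a$ be any vector, $a'=\sigma(W^ja+b^j)$, $\lambda>0$ and $\|\hat a-a\|_2\le\lambda$. Define
\[
E_{\hat a}(h,h')=\lambda^{-1}\big(\|h\|_2^2-2\ip h{\hat a}\big)-\textstyle\sum_t h'_t .
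\]
Then for all $c\in\calS$,
\[
\calL_c\big[E_{\hat a}-E_{\hat a}(a,a')\big]\ \ge\ \big\|\calL_c[h'-a']\big\|_1-M^2\lambda .
\]
\end{lemma}

\begin{proof}
Write $\mu=\calL_c[1]$, $V=\calL_c[\|h-a\|_2^2]$ and $\Delta=\calL_c[h'-a']$. By Lemma~\ref{lem:positive}, $\mu,V\ge0$ and $\|A\|_c=\calL_c[A^2]^{1/2}$ is a seminorm on affine functions. The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:cs}
|\calL_c[A]|\le\sqrt\mu\,\|A\|_c,\qquad \|\ip w{h-a}\|_c\le\|w\|_2\sqrt V .
\end{equation}

Fix a unit $t$. Let $z=(W^jh+b^j)_t$, viewed as an affine function of $h$, and let $\bar z$ be its value at $a$. The rows of $W^j$ have norm at most $B$, so $\|z-\bar z\|_c\le B\sqrt V$. With $\alpha_\pm=(1\pm\alpha)/2$ we have $\sigma(z)=\alpha_+z+\alpha_-|z|$. Hence $(h'_t-\alpha_+z)^2=\alpha_-^2z^2$ at every pair $(a_i,a_i')$, which implies
\[
\|h'_t-\alpha_+z\|_c=\alpha_-\|z\|_c\le\alpha_-\big(\sqrt\mu\,|\bar z|+B\sqrt V\big).
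\]
Together with \eqref{eq:cs}, this gives
\[
\calL_c[h'_t]\le\alpha_+\big(\mu\bar z+B\sqrt{\mu V}\big)+\alpha_-\big(\mu|\bar z|+B\sqrt{\mu V}\big)=\mu a'_t+B\sqrt{\mu V}.
\]
Thus $\Delta_t\le B\sqrt{\mu V}$ for all $t$, and so $-\sum_t\Delta_t\ge\|\Delta\|_1-2kB\sqrt{\mu V}$. Finally,
\[
E_{\hat a}(h,h')-E_{\hat a}(a,a')=\lambda^{-1}\|h-a\|_2^2+2\lambda^{-1}\ip{h-a}{a-\hat a}-\textstyle\sum_t(h_t'-a_t').
\]
Applying $\calL_c$, and using \eqref{eq:cs} for the middle term, gives at least
\[
\|\Delta\|_1+V/\lambda-2(kB+1)\sqrt{\mu V}\ \ge\ \|\Delta\|_1-(kB+1)^2\mu\lambda .
\]
The lemma follows because $(kB+1)^2\le M$ and $\mu\le M$.
\end{proof}

\medskip\noindent\textbf{Passing through one layer.}
Say that vectors $u_1,\dots,u_n$ \emph{encode} $a_1,\dots,a_n$ \emph{to accuracy} $\lambda$ if there is one matrix $T$, with entries of magnitude at most $M$, such that for every $i$,
\begin{equation}\label{eq:encode}
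Tu_i=s_i\,(1,\hat a_i)\qquad\text{with}\qquad M^{-2}\le s_i\le M,\qquad\|\hat a_i-a_i\|_2\le\lambda .
\end{equation}

\begin{lemma}\label{lem:layer}
Let $N'\le N+k+1$ and let $\lambda\in(0,1]$ be rational. Suppose rational vectors $u_i\in[-M,M]^{N'}$ encode $a_1,\dots,a_n$ to accuracy $\lambda$. From $\lambda$, the $u_i$ and the $\zeta_i$, we can construct in polynomial time a map $\Psi$ from rational points of $[-M,M]^{N'}$ to $\calS$, such that the vectors $\Psi(u_i)$ encode $a_1',\dots,a_n'$ to accuracy $M^{10}\lambda$. The map is computable in polynomial time. The lengths of its description and of its outputs are polynomial in $k,L,\ell,\kappa$ and the bit length of $\lambda$. They do not depend on $n$ or on the bit lengths of the inputs.
\end{lemma}

\begin{proof}
We would like to minimize $\calL_c[E_{\hat a_i}]/\calL_c[1]$ over $c\in\calS$, but we know neither the numerator nor the denominator. Cross-multiplying two such ratios gives an antisymmetric form, and we look for that form instead. For a trilinear form $\Theta$ on $\R^{N'}\times\R^N\times\R^N$, let $\|\Theta\|_\infty$ be its largest coefficient in magnitude, and write
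\[
\Theta[u;c,c']=\Theta(u,c,c')-\Theta(u,c',c).
\]
These forms make up a space of dimension $m=N'N^2$, and $10m^2\le M$.

\emph{The construction.} Put $\eta=M^4\lambda$. Compute a central point $\hat\Theta$ of the convex set
\[
\calV=\big\{\Theta:\ \|\Theta\|_\infty\le M^4/\lambda,\ \ \Theta[u_i;c_i,c']\ge-\eta\ \text{ for all $i\le n$ and $c'\in\calS$}\big\}.
\]
Define $\Psi(u)$ to be the central point that Fact~\ref{fact:gls} returns for the convex set
\[
\calK(u)=\big\{c\in\calS:\ \hat\Theta[u;c,c']\ge-\eta\ \text{ for all }c'\in\calS\big\}.
\]
Appendix~\ref{app:remaining} checks that Fact~\ref{fact:gls} applies to both sets and gives the stated bounds on time and length. It remains to prove that the vectors $\hat c_i=\Psi(u_i)$ encode the $a_i'$.

\emph{The teacher defines a point of $\calV$.} Write $Tu=(T_0u,T_1u)$, where $T_0u$ is the first coordinate, and set
\[
\Theta^*(u,c,c')=\calL_c[1]\cdot\calL_{c'}\Big[(T_0u)\big(\lambda^{-1}\|h\|_2^2-\textstyle\sum_th'_t\big)-2\lambda^{-1}\ip h{T_1u}\Big].
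\]
This form is trilinear, and $\|\Theta^*\|_\infty\le4kM^3/\lambda\le M^4/\lambda$. By \eqref{eq:encode}, $\Theta^*(u_i,c,c')=s_i\,\calL_c[1]\,\calL_{c'}[E_{\hat a_i}]$. For every $c'\in\calS$ we therefore have
\begin{align}
\Theta^*[u_i;c_i,c']&=s_i\omega_i\,\calL_{c'}\big[E_{\hat a_i}-E_{\hat a_i}(a_i,a_i')\big]\nonumber\\
&\ge s_i\omega_i\,\big\|\calL_{c'}[h'-a_i']\big\|_1-\eta .\label{eq:gap}
\end{align}
The equality is the second part of Lemma~\ref{lem:positive}. The inequality uses Lemma~\ref{lem:energy} and $s_i\omega_i\le M^2$. In particular, $\Theta^*\in\calV$.

\emph{The error in the numerator is small.} Fix $i$. Since $\hat c_i\in\calS$, the affine function $F(\Theta)=\Theta[u_i;c_i,\hat c_i]+\eta$ is nonnegative on $\calV$. Since $\hat c_i\in\calK(u_i)$ and $c_i\in\calS$, antisymmetry gives
\[
F(\hat\Theta)=-\hat\Theta[u_i;\hat c_i,c_i]+\eta\le2\eta .
\]
As $\hat\Theta$ is central, $F(\Theta^*)\le10m^2\eta\le M^5\lambda$. Now \eqref{eq:gap} and $s_i\omega_i\ge M^{-3}$ give
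\begin{equation}\label{eq:num}
\big\|\calL_{\hat c_i}[h'-a_i']\big\|_1\le M^8\lambda .
\end{equation}

\emph{The denominator is large.} Since $\hat\Theta\in\calV$, we have $c_i\in\calK(u_i)$. The linear function $c\mapsto\calL_c[1]$ is nonnegative on $\calK(u_i)$ and equals $\omega_i$ at $c_i$. As $\hat c_i$ is central, \eqref{eq:omega} gives
\begin{equation}\label{eq:den}
M^{-2}\le\frac{\omega_i}{5N^2}\le\calL_{\hat c_i}[1]\le M .
\end{equation}

Let $T'c=(\calL_c[1],\calL_c[h'])$. The entries of $T'$ have magnitude at most $M$. By \eqref{eq:num} and \eqref{eq:den}, the ratio $\calL_{\hat c_i}[h']/\calL_{\hat c_i}[1]$ is within $M^{10}\lambda$ of $a_i'$. So $T'$ provides the required encoding.
\end{proof}

Two features of this lemma allow unbounded depth. The dimension $N$ and the bound \eqref{eq:den} are the same at every layer. Also, the error grows by a factor that does not depend on $\lambda$, so $O(L\log M)$ bits of initial accuracy are enough.

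\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Let $\lambda_j=M^{-10(L-j)}/(4B^2)$. The vectors $u_i^0=(1,x_i)$ encode the inputs exactly, with $T=I$, and hence to accuracy $\lambda_0$. Apply Lemma~\ref{lem:layer} to the layers $j=1,\dots,L$ in turn, with $\lambda=\lambda_{j-1}$. This gives maps $\Psi_j$ such that the vectors $u_i^j=\Psi_j(u_i^{j-1})$ encode the values of $h^j$ on the sample to accuracy $\lambda_j$.

Finally, solve the following linear inequalities in $w_0,w_1\in\R^N$:
\begin{equation}\label{eq:lp}
\ip{w_0}{u_i^L}\ge1,\qquad \big|\ip{w_1}{u^L_i}-f_v(x_i)\ip{w_0}{u_i^L}\big|\le\frac{\ip{w_0}{u_i^L}}{4B}\qquad(i=1,\dots,n).
\end{equation}
To see that they are feasible, let $T=(T_0,T_1)$ be the matrix of the last encoding. Take $\ip{w_0}u=M^2T_0u$ and $\ip{w_1}u=M^2(W^{L+1}T_1u+b^{L+1}T_0u)$, and use $\|W^{L+1}\|_2\,\lambda_L\le1/(4B)$. Linear programming finds a basic solution in polynomial time. By Cramer's rule, its length is polynomial in $N$ and in the length of a single inequality.

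On input $x$, the predictor computes $u=\Psi_L\circ\dots\circ\Psi_1(1,x)$. It returns $\ip{w_1}u/\ip{w_0}u$ rounded to the nearest multiple of $1/B$, or $0$ if the denominator vanishes. By \eqref{eq:lp} and Lemma~\ref{lem:taylor}, it returns $f_v(x_i)$ at every $x_i$. The bounds on time and length follow from those of Lemma~\ref{lem:layer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\xi$ in the event of Lemma~\ref{lem:extract}, which does not refer to $\calD$. Lemma~\ref{lem:extract} and Theorem~\ref{thm:fit} produce a predictor that agrees with $f_v$ on the sample and has a description of fewer than $J=\poly(k,L,\ell)$ bits. We conclude by Occam's razor \citep{occam}. A fixed predictor that differs from $f_v$ with probability more than $\eps$ agrees with it on the sample with probability at most $e^{-\eps n}$. There are fewer than $2^J$ descriptions, so $n\ge(J+\log(1/\delta))/\eps$ suffices.
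\end{proof}

\begin{remark}
The proof uses Assumption~\ref{ass:live} only on the training sample. If inputs fail to be live with probability at most $\delta/n$, the conclusion still holds with confidence $1-2\delta$.
\end{remark}

\section{Continuous input setting}\label{sec:cont}
Lemma~\ref{lem:extract} needs the gradients to lie on a grid, which fails for real inputs. We now remove this restriction for distributions with a density. Suppose the smoothed teacher is itself stored with finite precision. Then a single label at a generic real input determines the affine function that the teacher computes near that input. We can therefore move the example to a nearby grid point and compute its label there. Appendix~\ref{app:cont} gives the details.

\begin{theorem}\label{thm:cont}
Let $v\in\F_\ell^p$, and let $\calD$ be a distribution on $[-2^\ell,2^\ell]^d$ that satisfies Assumption~\ref{ass:live}. Assume that $\ip wx$ has density at most $2^\ell$ for every unit vector $w$. Let $\tilde v$ be $v+\tau\xi$ rounded to multiples of $\tau^2$, where $\tau\le2^{-\poly(k,L,\ell,\log(1/\eps\delta))}$. There is an algorithm that receives $\poly(k,L,\ell,\log(1/\eps\delta))/\eps$ examples $(x,f_{\tilde v}(x))$ and runs in time $\poly(k,L,\ell,1/\eps,\log(1/\tau))$, so that it reads only polynomially many bits of each. With probability at least $1-3\delta$ it returns a polynomial-time predictor $\hat f$ with
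\[
\PP_{x\sim\calD}\big(|\hat f(x)-f_v(x)|>\eps\big)\le\eps .
\]
\end{theorem}

The theorem covers the standard Gaussian, and any bounded distribution convolved with Gaussian noise, after discarding a negligible tail. These include the input distributions for which \citet{dsv-hard} proved that smoothed networks are hard. There is no conflict, since their teachers violate Assumption~\ref{ass:live}. They also showed that hardness persists for ReLU networks with nondegenerate weight matrices. For leaky ReLU networks, in contrast, full row rank makes every input live, and Theorems~\ref{thm:main} and~\ref{thm:cont} apply at every depth.

\section{Conclusion and remaining open problems}
We have shown that a finite-precision ReLU network of any depth becomes learnable in polynomial time after an exponentially small random perturbation, as long as its gradient reaches the first layer. The low-order bits of the labels then expose the whole computation in an unknown basis, and convex programming can exploit them in that form.

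Several questions remain. Is there a polynomial-time algorithm for unbounded depth when $\tau=1/\poly$? In that regime the second-order term of Lemma~\ref{lem:taylor} hides the bits that we use. If a constant fraction $\varphi$ of the inputs is not live, can one still reach error $O(\varphi)+\eps$, in the spirit of the agnostic bounds of \citet{frei}? Finally, can one recover a network of the teacher's architecture, rather than an improper predictor?

\appendix

\section{Detailed comparisons with related work}\label{app:compare}
Table~\ref{tab:compare} compares algorithms that learn from random examples with scalar labels. The first and third rows suppress the dependence on norm bounds and on parameters of the activation. Our two rows need Assumption~\ref{ass:live}, an exponentially small perturbation and polynomially many accurate bits in each label. The other rows need none of these.

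\begin{table}[h]
\centering\small
\caption{Algorithms for learning a teacher network}\label{tab:compare}
\medskip
\begin{tabular}{p{3.7cm}p{2.3cm}p{2.5cm}p{2.7cm}p{3.2cm}}
\toprule
Reference & Hidden layers & Parameters & Inputs & Runtime\\
\midrule
\citet{kakade}; \citet{frei} & single neuron & worst-case & bounded & polynomial\\
\addlinespace
\citet{atv} & one & smoothed & Gaussian & polynomial\\
\addlinespace
\citet{ckm} & any & worst-case, no biases & Gaussian & exponential in the size and in $1/\eps$\\
\addlinespace
\citet{dsv-most} & constant & random & any, on the sphere & $k^{\poly(1/\eps)}$\\
\addlinespace
\citet{ddwz}; \citet{zheng} & one & positive output weights & Gaussian & polynomial\\
\addlinespace
Theorem~\ref{thm:main} & any & smoothed & any, finite precision & polynomial\\
\addlinespace
Theorem~\ref{thm:cont} & any & smoothed and rounded & bounded marginal densities & polynomial\\
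\bottomrule
\end{tabular}
\end{table}

\section{Proof of Lemma~\ref{lem:relation}}\label{app:lattice}
We use the theorem of \citet{lll}. Given a basis of an integer lattice of rank $r+1$, one can find in polynomial time a nonzero lattice vector that is at most $2^{r/2}$ times as long as the shortest one.

\begin{proof}[Proof of Lemma~\ref{lem:relation}]
Set $H=(pG)^p$, $\Lambda=2^{p+1}(p+1)H$ and $Q=(p+3)\Lambda G$. Let $n_i$ be an integer nearest to $Qt_i/\gamma$, so that $|n_i-Q\ip{Z_i}\xi/\gamma|\le1$. Consider the lattice of vectors $(c,\sum_ic_in_i)$ with $c\in\Z^{r+1}$, and note that $r\le p$. Writing $q(c)=\sum_ic_iZ_i$, we have
\begin{equation}\label{eq:lattice}
\Big|\sum_ic_in_i-\frac Q\gamma\ip{q(c)}\xi\Big|\le(p+1)\|c\|_\infty .
\end{equation}

Suppose $Z_{r+1}$ depends on the other vectors. Cramer's rule gives a nonzero integer vector $c$ with $q(c)=0$ and $\|c\|_\infty\le H$. By \eqref{eq:lattice}, its lattice vector has length at most $2(p+1)H$. Lattice reduction therefore returns a nonzero vector of length at most $\Lambda$.

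Conversely, take any nonzero lattice vector of length at most $\Lambda$. Then $c\ne0$ and $\|q(c)\|_\infty\le(p+1)\Lambda G\le Q$. By \eqref{eq:lattice}, $|\ip{q(c)}\xi|\le(p+2)\Lambda\gamma/Q<\gamma$. Since $\xi$ is generic, $q(c)=0$. The independence of $Z_1,\dots,Z_r$ forces $c_{r+1}\ne0$, so $Z_{r+1}=-\sum_{i\le r}(c_i/c_{r+1})Z_i$.

It thus suffices to compare the length of the returned vector with $\Lambda$.
\end{proof}

\section{Continuous input proofs}\label{app:cont}
\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $[x]$ denote $x$ rounded to $\F_{\ell'}^d$, where $\ell'\ge\ell$ is chosen below. Let $n$ and $\tau_0$ be the sample size and threshold of Theorem~\ref{thm:main} for precision $\ell'$, error $\eps/2$ and confidence parameter $\delta$. We require $\tau\le\tau_0$, and condition on the event over $\xi$ in that theorem.

\emph{Rounding preserves the signs.} Once all slopes are fixed, each pre-activation is an affine function of $x$. Over all units, all slopes in $\{\alpha,1\}$ and both networks $v,\tilde v$, there are at most $2kL\,2^{kL}$ such functions. The zero set of each nonconstant one is a hyperplane. The probability that $x$ lies within distance $\sqrt d\,2^{-\ell'}$ of one of these hyperplanes is at most
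\[
\beta=2kL\,2^{kL}\cdot2^{\ell+1}\sqrt d\,2^{-\ell'} .
\]
Outside this event, induction over the layers shows that every pre-activation of both networks has the same sign at $x$ and at $[x]$, where zero counts as a sign. Then $[x]$ is live, and $f_{\tilde v}$ is given by the same affine function at both points. Since $n$ is polynomial in $\ell'$, we can choose $\ell'=\poly(k,L,\ell,\log(1/\eps\delta))$ so that $\beta\le\min(\eps/2,\delta/(2n))$ and $B2^{-\ell'}\le\eps$. Here $B$ is the constant for precision $\ell$.

\emph{One label determines the affine function.} The entries of $\tilde v$ lie in $\F_{\ell_1}$ for $\ell_1=2\log_2(1/\tau)$. Let $B_1$ be the value of $B$ for this precision. By the path expansion in the proof of Lemma~\ref{lem:taylor}, the affine function that $\tilde v$ computes with its slopes at $x$ is $\ip\psi{(1,\cdot)}/B_1$, where $\psi\in\Z^{d+1}$ and $\|\psi\|_\infty\le B_1^2$. Set
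\[
Q=Q(d+1,B_1^2),\qquad\gamma=\frac{\delta}{2^{\ell+2}\,n\,(2Q+1)^{d+1}} .
\]
For nonzero $q\in\Z^{d+1}$, the variable $\ip q{(1,x)}$ is either a nonzero integer constant or has density at most $2^\ell$. By a union bound, all $n$ vectors $(1,x_i)$ are $(Q,\gamma)$-generic with probability at least $1-\delta/2$.

Apply Lemma~\ref{lem:relation} with $(1,x_i)$ in place of $\xi$, with the standard basis as the first $d+1$ vectors, and with $\psi$ as the last. The required measurements are $1$, the entries of $x_i$, and $B_1f_{\tilde v}(x_i)$, each read to accuracy $\gamma/(2Q)$. The coefficients returned are the entries of $\psi$. So except with probability $\delta$, all the points $[x_i]$ are live and we can compute all the values $f_{\tilde v}([x_i])$ exactly.

\emph{Conclusion.} Let $\calD'$ be the law of $[x]$ conditioned on $[x]$ being live. Given that they are all live, the $[x_i]$ are i.i.d.\ from $\calD'$. Theorem~\ref{thm:main} returns $\hat f_0$ with error at most $\eps/2$ under $\calD'$, and we output $\hat f(x)=\hat f_0([x])$. Then $\hat f(x)=f_v([x])$ except with probability $\eps/2+\beta\le\eps$. The path expansion shows that $f_v$ is $B$-Lipschitz with respect to $\|\cdot\|_\infty$, so $|f_v([x])-f_v(x)|\le\eps$. The failure probabilities add up to at most $3\delta$.
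\end{proof}

\section{Necessity of the assumptions}
Part (b) below uses the switching-off idea of \citet{dsv-hard}.

\begin{proposition}\label{prop:hard}
Assume that one-way functions exist, and let $\alpha=0$. Theorem~\ref{thm:main} becomes false, even for the uniform distribution on $\{0,1\}^d$, if
\begin{enumerate}[(a)]
\item the label error $\tau^2$ is replaced by $\sqrt\tau$, or
\item Assumption~\ref{ass:live} is removed.
\end{enumerate}
\end{proposition}

\begin{proof}
One-way functions yield a pseudorandom family of functions $\phi:\{0,1\}^d\to\{0,1\}$, computed by a fixed polynomial-size circuit from the input and a secret key \citep{hill,ggm}. No polynomial-time algorithm with random examples predicts $\phi$ at a fresh input with constant advantage. For each key, the circuit is simulated by a ReLU network of a fixed polynomial-size architecture with small integer weights. Indeed, $\sigma(a+b-1)$ computes AND, negation is affine, and $\sigma(a)$ copies a bit.

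Set $\eps=\delta=1/16$. Choose $\tau=2^{-\poly(d)}$ below both the threshold of the supposed learner and that of Lemma~\ref{lem:extract}. It suffices to produce valid labels from the pairs $(x,\phi(x))$ without knowing the key.

(a) Make every input live by adding the chain described after Assumption~\ref{ass:live}. With probability at least $1-\delta$ we have $|f_{\tilde v}-\phi|\le\sqrt\tau$ on $\{0,1\}^d$. So $\phi(x)$ is itself a valid label.

(b) Append two hidden layers of width one, computing $h=\sigma(4\phi(x)-2)$ and $h'=\sigma(1-h)$, and output $1-h'$. This network computes $\phi$, and the two new pre-activations have magnitude at least one. By Lemma~\ref{lem:taylor}, with probability at least $1-\delta$ the perturbation preserves their signs at every input. If $\phi(x)=0$, then $h$ is exactly zero in the perturbed network. If $\phi(x)=1$, then $h'$ is exactly zero. In both cases $f_{\tilde v}(x)$ depends only on $\phi(x)$ and on the perturbed parameters of $h'$ and of the output. Those parameters do not involve the key, so we can sample them ourselves, to the accuracy needed.
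\end{proof}

\section{Remaining proofs}\label{app:remaining}
\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
With the slopes held fixed, each pre-activation and the output is a multilinear polynomial in the parameters. It has one term for each path that starts at an input or a bias, so it has at most $(k+1)^{L+1}$ terms. Each term is a product of at most one input, at most $L$ slopes and at most $L+1$ parameters. At $v$, each term and each of its partial derivatives is a multiple of $2^{-\ell(2L+2)}$, and hence of $1/B$.

Substitute $v+\Delta$ for the parameters, with $\|\Delta\|_\infty\le\rho\le1$, and expand. For $r=0,1,2$, the terms of degree at least $r$ in $\Delta$ have total magnitude at most
\begin{equation}\label{eq:paths}
\rho^r\,(k+1)^{L+1}\,2^\ell\,(2^\ell+1)^{L+1}\le B\rho^r .
\end{equation}
Taking $\rho=1$ shows that the values and the partial derivatives at $v$ lie in $[-B,B]$.

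Now fix the slopes of $\tilde v$ at $x$, and suppose that those below layer $j$ are valid for $v$. Then the polynomial for $z^j_t$ gives the true pre-activation both at $v$ and at $\tilde v$. By \eqref{eq:paths}, these two values differ by at most $B\rho<1/B$. A nonzero pre-activation of $v$ has magnitude at least $1/B$, so its sign is preserved, and the slopes in layer $j$ are valid for $v$ as well. By induction this holds in every layer. The two estimates are then \eqref{eq:paths} for the output, with $r=1$ and $r=2$.
\end{proof}

\begin{proof}[Proof of the complexity claims in Lemma~\ref{lem:layer}]
Membership in $\calS$ can be tested exactly in rational arithmetic, and $[0,1]^N\subset\calS\subset[-C,C]^N$. By Fact~\ref{fact:gls}, we can maximize linear functions over $\calS$ to any accuracy in polynomial time.

Since $2m\le M$, we have $|\Theta[u;c,c']|\le M\,\|\Theta\|_\infty\|u\|_\infty\|c\|_\infty\|c'\|_\infty$. For $\|u\|_\infty\le M$ it follows that
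\[
[-\lambda,\lambda]^m\subset\calV\subset[-M^4/\lambda,\,M^4/\lambda]^m,\qquad [0,\lambda^2/M^3]^N\subset\calK(u)\subset[-C,C]^N .
\]
This gives explicit inner and outer balls that depend neither on $n$ nor on $u$.

Each of the two sets has the form $K=\{y\in K_0:\Phi(y)\le\eta\}$. Here $K_0$ is a cube or $\calS$, and contains the origin. The function $\Phi$ is positively homogeneous, and can be evaluated by at most $n$ linear maximizations over $\calS$; for $\calK(u)$ a single one suffices. Given a rational $y$ and $\theta>0$, estimate $\Phi(y)$ to within $\theta\eta$. Accept if $y\in K_0$ and the estimate is at most $(1+\theta)\eta$. Every point of $K$ is accepted. If $y$ is accepted, then $y/(1+2\theta)\in K$, so $y$ is within distance $2\theta\|y\|_2$ of $K$. This is a deterministic polynomial-time weak membership oracle.

Fact~\ref{fact:gls} therefore applies to both sets. The lengths of $\hat\Theta$ and of $\Psi(u)$ are bounded in terms of the dimensions and the balls alone. The map $\Psi$ is described by $X_1,\dots,X_N$, $C$, $M$, $\lambda$ and $\hat\Theta$.
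\end{proof}

\end{document}
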